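# A sharp gain condition for global convergence of the matrix-gain SAEM algorithm in log-linear spatial random effects models

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic approximation expectation-maximization (SAEM) algorithm of Zhu, Gu and Peterson (2007) multiplies a Markov chain Monte Carlo estimate of the score by the inverse of a running average of information matrices. Its convergence theorem assumes that the iterates are bounded and return infinitely often to a compact part of a domain of attraction. We replace both assumptions by conditions that can be checked in advance. Let $\gamma_k$ be nonincreasing Robbins–Monro gains, let $\rho_k\ge0$ be an optional nonincreasing ridge, and put $s_k=\gamma_k/\{\rho_k+\prod_{j\le k}(1-\gamma_j)\}$. We assume a drift inequality, an exponential lower bound on the information, and regularity of the sampler. If $s_k=o(\log(1/\gamma_k))$, the algorithm based on the complete-data information is almost surely stable and approaches the stationary set from every starting value. For log-linear models with a finite latent field, the assumptions hold whenever the log-likelihood has compact upper level sets and the sampler is irreducible and locally Lipschitz in the parameter. No bound on its mixing time is needed. Over this class of models, the gain condition is also necessary among gain and ridge sequences that satisfy a regularity condition. In our applications, the derivatives of the normalizing factor are either computed or estimated from exact draws.

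**Keywords** Expectation maximization · Markov chain Monte Carlo · Markov random fields · Stability · Stochastic Newton algorithm

## 1 Introduction

Spatial random effects models describe responses that are independent given an unobserved random field. They are standard in geostatistics (Diggle et al., 1998) and in image segmentation. Because their likelihoods are high-dimensional integrals, they are often fitted by stochastic approximation. Gu and Kong (1998) scaled the simulated score by the inverse of a recursively estimated information matrix. Zhu et al. (2007) developed this idea into an SAEM algorithm for spatial models, and Cai (2010) used it in item factor analysis.

The convergence theory of Zhu et al. (2007) is local. Their Theorem 1 treats a noise-free recursion started near the maximum likelihood estimate. Their Theorem 2 treats the stochastic recursion, assuming that it is bounded and visits a compact subset of a domain of attraction infinitely often. Two difficulties stand in the way of a global result. As the parameter grows, the sampler may mix arbitrarily slowly. At the same time the information may vanish, so that the steps become large.

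Earlier work addresses these difficulties with safeguards or additional assumptions. Algorithms with latent variables or Markov noise can be stabilized by reinitialization or expanding projections (Delyon et al., 1999; Andrieu et al., 2005; Andrieu and Vihola, 2014). The stability theorem of Borkar et al. (2025) needs no projection, but it assumes a globally Lipschitz update, which excludes matrix inversion. For independent data, analyses of stochastic Newton algorithms truncate or regularize the estimated matrix so that the effective step sizes are square summable (Bercu et al., 2020; de Vilmarest and Wintenberger, 2021; Boyer and Godichon-Baggioni, 2023; Leluc and Portier, 2023). Bercu et al. (2025) instead add a gradient-based term to the matrix update. Vihola (2011) studied the related question of whether the adaptive Metropolis algorithm needs a lower bound on its covariance matrix.

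We prove convergence to the stationary set from every starting value, with Markov noise and without concavity of the log-likelihood, under the drift, information and sampler conditions of Section 3.3. The a priori bound $s_k$ on the effective step size need not be square summable. It may even tend to infinity, provided that $s_k=o(\log(1/\gamma_k))$. For log-linear models with a finite latent field and compact upper level sets, we show that this is the exact threshold among regular gain and ridge sequences. We apply the results to a spatial logistic model with known covariance and to a penalized segmentation model.

## 2 Spatial random effects models

### 2.1 Definition

Let $y$ be the responses at $n$ sites. The latent field $b\in\mathcal B$ has the Gibbs distribution
$$
p(b|\tau)=\exp\{-U(b)^T\tau-\log C(\tau)\}. \tag{1}
$$
We collect the unknown parameters in $\xi\in\mathbb R^q$. The complete-data log-likelihood $\ell_c(\xi;b)$ may include a penalty depending only on $\xi$. The function to be maximized is
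$$
\ell(\xi)=\log\int_{\mathcal B}\exp\{\ell_c(\xi;b)\}\,m(db),
$$
where $m$ is counting or Lebesgue measure.

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $\succeq$ for the order on symmetric matrices. The positive constants $c$ and $K$ may change from line to line. In pathwise arguments they may depend on the sample path, but never on the iteration. All functions are assumed measurable.

### 2.2 Log-linear models

We call a model *log-linear* if $\mathcal B$ is finite and
$$
-\ell_c(\xi;b)=\tfrac12\xi^TA(b)\xi+\sum_r w_r\log\sum_i\exp\{x_{ri}(b)^T\xi+o_{ri}(b)\}, \tag{2}
$$
where the sums are finite, $w_r>0$ and $A(b)\succeq0$. This form includes the field (1), binomial and multinomial logit responses, normal responses with known variance, and quadratic penalties. The function $\ell$ need not be concave.

For these models we assume that
$$
\ell(\xi)\to-\infty\quad\text{as }|\xi|\to\infty. \tag{3}
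$$
This compactness of upper level sets is the customary assumption for the deterministic EM algorithm (Wu, 1983). When $\tau$ is unknown, it requires a penalty on $\tau$. A conjugate penalty of arbitrarily small weight suffices; see Section 4.2.

## 3 SAEM algorithm

### 3.1 Basic steps

Fix $\xi_0$, a positive definite matrix $\Gamma_0$, and a state $Z_0$ of the sampler. Iteration $k$ has two steps.

*Step 1.* Draw $Z_k$ from a Markov kernel $\Pi_{\xi_{k-1}}(Z_{k-1},\cdot)$, and put $H_k=H(\xi_{k-1},Z_k)$ and $G_k=G(\xi_{k-1},Z_k)$.

*Step 2.* Set
$$
\begin{cases}
\Gamma_k=(1-\gamma_k)\Gamma_{k-1}+\gamma_kG_k,\\
\xi_k=\xi_{k-1}+\gamma_k(\Gamma_k+\rho_kI)^{-1}H_k.
\end{cases} \tag{4}
$$

In the standard implementation, $Z_k$ consists of the next $N$ states of a chain whose kernel $P_\xi$ preserves $p(b|y,\xi)$. We keep $N$ fixed. The functions $H$ and $G$ are the averages over these states of
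$$
\partial_\xi\ell_c\qquad\text{and}\qquad-\partial_\xi^2\ell_c-t(\partial_\xi\ell_c)(\partial_\xi\ell_c)^T,
$$
where $t\in[0,1]$. With $\rho_k=0$, this is recursion (22) of Zhu et al. (2007), with the information evaluated at $\xi_{k-1}$ as in their (15). We take $t=0$, the value they recommend, unless stated otherwise.

### 3.2 Gain constants

Throughout, $\gamma_k\in(0,1)$ and $\rho_k\ge0$ are deterministic and nonincreasing, with $\rho_0=\rho_1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Define
$$
T_k=\sum_{j\le k}\gamma_j,\qquad p_k=\prod_{j\le k}(1-\gamma_j),\qquad s_k=\frac{\gamma_k}{p_k+\rho_k}.
$$
If $\Gamma_0=I$ and the algorithm has received no information, so that $G_1=\dots=G_k=0$, its $k$th step is $s_kH_k$. Our gain condition is
$$
s_k=o\big(\log(1/\gamma_k)\big). \tag{5}
$$
It holds without a ridge for $\gamma_k=1/(k+1)$, where $s_k=1$. It holds for all gains if $\rho_k=\gamma_k$.

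For comparison, verifying the eigenvalue condition of Leluc and Portier (2023) from the same a priori bound requires $\sum s_k^2<\infty$. For $\gamma_k\asymp k^{-0.8}$ and $\rho_k\asymp k^{-d}$, that means $d<0.3$, whereas (5) allows $d\le0.8$.

### 3.3 Convergence of the SAEM algorithm

We assume that $G$ is symmetric and positive semidefinite. The following conditions involve a function $W\ge1$ of the state and positive constants $c_0$ and $K_0$.

(a) The function $\ell$ is continuously differentiable, and the set of its stationary values has empty interior.

(b) For some $\alpha\in(0,1)$ and all $\xi$, we have $\Pi_\xi W^2\le\alpha^2W^2+K_0$. Each $\Pi_\xi$ has an invariant distribution $\pi_\xi$ under which $H(\xi,\cdot)$ has mean $\partial\ell(\xi)$ and $G(\xi,\cdot)$ has a continuous mean $\bar G(\xi)$. For $F=H$ and $F=G$, the Poisson equation
$$
\hat F_\xi-\Pi_\xi\hat F_\xi=F(\xi,\cdot)-\pi_\xi F(\xi,\cdot)
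$$
has solutions such that, for each $R$ and all $|\xi|,|\xi'|\le R$,
$$
|\hat F_\xi|\le K_RW,\qquad|\Pi_\xi\hat F_\xi-\Pi_{\xi'}\hat F_{\xi'}|\le K_RW|\xi-\xi'|.
$$

(c) There is a function $\kappa(\xi,z)$ with $|\kappa|\le K_0$ and $\Pi_\xi\kappa(\xi,\cdot)\ge c_0$ such that, almost surely under each $\Pi_\xi(z,\cdot)$,
$$
\xi^TG\xi+2\xi^TH+H^T(G+s^{-1}I)^{-1}H\le(1+s)W-\kappa|\xi|\quad\text{for all }s>0. \tag{6}
$$

(d) For all $\xi$ and $z$, we have $\Pi_\xi[G(I+G)^{-1}](z)\succeq\exp\{-K_0|\xi|-W(z)\}I$.

Condition (a) follows from Sard's theorem when $\ell$ is $q$ times continuously differentiable. Condition (b) is of the type used by Benveniste et al. (1990), and it places no restriction on the growth of $K_R$. Inequality (6) holds, for example, if $|H|^2\le W$ and $\xi^TG\xi+2\xi^TH\le W-\kappa|\xi|$. Condition (d) lets the information decay exponentially, as it does in logistic and Ising models.

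The main step is the following stability result. We state it for adapted sequences so that it can also be applied to one block of the parameter.

**Lemma 1.** *Let $(H_k,G_k,W_k,\kappa_k)$ be adapted to a filtration $(\mathcal F_k)$, with $G_k\succeq0$, $W_k\ge1$ and $|\kappa_k|\le K_0$. Let $(\xi_k,\Gamma_k)$ follow (4). Assume that, almost surely, (6) holds for $(\xi_{k-1},H_k,G_k,W_k,\kappa_k)$ for every $k$, that*
$$
E[\kappa_k|\mathcal F_{k-1}]\ge c_0,\qquad E[G_k(I+G_k)^{-1}|\mathcal F_{k-1}]\succeq e^{-K_0|\xi_{k-1}|-W_{k-1}}I,
$$
*and that*
$$
\sup_{i<k}\frac{\sum_{i<j\le k}\gamma_jW_j}{1+T_k-T_i}<\infty. \tag{7}
$$
*If (5) holds, then almost surely*
$$
\sup_k\big(|\xi_k|+|\Gamma_k^{-1}|\big)<\infty. \tag{8}
$$

The proof starts from the quadratic form $\xi_k^T(\Gamma_k+\rho_kI)\xi_k$, a device familiar from online Newton methods (Hazan et al., 2007; de Vilmarest and Wintenberger, 2021). We use it to show that the iterates spend a fixed share of their time within distance $o(\log(1/\gamma_k))$ of the origin. The information collected there makes the effective step size tend to zero, and a second application of the same argument gives (8).

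Once (8) is known, convergence follows by the standard Poisson equation method.

**Lemma 2.** *Assume (a) and (b). Then $W_k=W(Z_k)$ satisfies (7) almost surely. Moreover, almost surely on the event (8), the limit points of $\xi_k$ form a connected set and*
$$
\ell(\xi_k)\text{ converges},\qquad\partial\ell(\xi_k)\to0,\qquad\Gamma_k-\bar G(\xi_k)\to0. \tag{9}
$$

The two lemmas together give our main result. All remaining proofs for this section are in the Appendix.

**Theorem 1 (Global convergence).** *Assume (a)–(d) and (5). For every $\xi_0$, $Z_0$ and positive definite $\Gamma_0$, statements (8) and (9) hold almost surely. If the stationary points of $\ell$ are isolated, then*
$$
\xi_k\to\xi_\infty\quad\text{and}\quad\Gamma_k\to\bar G(\xi_\infty)\quad\text{almost surely},
$$
*where $\xi_\infty$ is a possibly random stationary point. If the maximizer of $\ell$ is its only stationary point, the algorithm converges to it.*

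We also obtain a global counterpart of Theorem 1 of Zhu et al. (2007), for the gains considered here.

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusions also hold for the noise-free recursion, in which $H_k=\partial\ell(\xi_{k-1})$ and $G_k=\bar G(\xi_{k-1})$. Suppose that $\rho_k\to0$ and that this recursion converges to a point $\hat\xi$ near which $\ell$ is twice continuously differentiable with negative definite Hessian. Then $|\xi_k-\hat\xi|=O(e^{-\delta T_k})$ for every $\delta$ below the smallest eigenvalue of $-\bar G(\hat\xi)^{-1}\partial^2\ell(\hat\xi)$.*

For log-linear models, the assumptions reduce to (3) and a weak requirement on the sampler. We call $P_\xi$ *admissible* if it is irreducible, preserves $p(b|y,\xi)$, and has entries that are locally Lipschitz in $\xi$. On a product configuration space, the usual random-scan single-site Gibbs and Metropolis samplers are admissible.

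**Proposition 1.** *Conditions (a)–(d) hold for every log-linear model satisfying (3), every admissible sampler, every $N\ge1$, and $t=0$. They remain valid if the mean and covariance of $U$ that enter the derivatives of $\log C(\tau)$ are replaced by their usual unbiased estimates from a fixed number $N'\ge2$ of fresh independent draws from (1).*

### 3.4 Sharpness of the gain condition

We call the pair $(\gamma_k,\rho_k)$ *regular* if $s_k-s_{k-1}$ is eventually monotone, $\rho_k/p_k$ is eventually nondecreasing, and $s_k/\log(1/\gamma_k)$ has a limit in $[0,\infty]$.

Consider $n=2\nu$ binary responses, of which exactly $\nu$ equal one, and the model
$$
\operatorname{logit}P(y_i=1|b)=\xi+b_i, \tag{10}
$$
where $b\in\{-1,1\}^n$ has any known Gibbs distribution. This model is log-linear and satisfies (3).

**Theorem 2 (Divergence).** *Suppose that either*

*(i) $t=0$, the pair $(\gamma_k,\rho_k)$ is regular, and (5) fails; or*

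*(ii) $t\in(0,1]$.*

*Then, for every sufficiently large $\nu$ and for $\Gamma_0=1$, there is a nondegenerate interval of starting values $\xi_0$ from which $|\xi_k|\to\infty$ in model (10). This holds on every sample path of every sampler, and also for the noise-free recursion.*

**Corollary 2.** *Let $(\gamma_k,\rho_k)$ be regular. Recursion (4) almost surely stays bounded and approaches the stationary set, for all log-linear models satisfying (3), all admissible samplers and all starting values, if and only if $t=0$ and (5) holds.*

Table 1 evaluates this criterion for three regular families. The formulas are used for large $k$, with the initial terms chosen to satisfy Section 3.2.

**Table 1** The criterion of Corollary 2

| Gain $\gamma_k$ | Ridge $\rho_k$ | Global convergence over the class |
|---|---|---|
| $b_2/(k^{a_2}+b_2-1)$, with $1/2<a_2\le1$ and $b_2\ge1$ | $0$ | if and only if $a_2=b_2=1$ |
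| $1/k+d/(k\log k)$, with $d>0$ | $0$ | if and only if $d<1$ |
| $k^{-a}$, with $1/2<a<1$ | $\gamma_k/(\log k)^d$, with $d>0$ | if and only if $d<1$ |

The first family is the one used in Stage II by Zhu et al. (2007), who suggest $(a_2,b_2)=(0.8,2)$. For these gains, the stability hypotheses of their Theorem 2 cannot simply be deleted. Within the class of Corollary 2, the ridge $\rho_k=\gamma_k$ restores stability and convergence to the stationary set.

## 4 Examples

### 4.1 Spatial logistic model with a Gaussian field

Let $\operatorname{logit}P(y_i=1|b)=\eta_i=x_i^T\xi+b_i$, where $b=\Sigma^{1/2}z$, $z\sim N(0,I)$, and $\Sigma$ is known and positive definite. Assume that the data are not separated, that is,
$$
\psi(\xi)=\sum_i\{(1-2y_i)x_i^T\xi\}_+>0\quad\text{for all }\xi\ne0.
$$
Let $\Pi_\xi$ be one random-walk Metropolis step for $z$, with increment $\delta\sim N(0,h^2I)$. We show that, under (5), the algorithm converges almost surely to the maximum likelihood estimate from every starting value.

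The likelihood is a Gaussian convolution of a bounded function, so it is analytic. It tends to zero at infinity by dominated convergence. It is log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\ell$ has exactly one stationary point, and (a) holds.

Take $W(z)=Ke^{|z|}$ with $K$ large. The log acceptance ratio is $-z^T\delta-|\delta|^2/2+O(|\delta|)$, uniformly in $\xi$. By rotation invariance and dominated convergence,
$$
\Pi_\xi W^2(z)/W^2(z)\to E\min(1,e^{2\delta_1})<1\quad\text{as }|z|\to\infty,
$$
uniformly in $\xi$. This gives the drift inequality in (b). On each ball the log target density is uniformly Lipschitz, so the kernels have a common minorization there.

Harris' theorem states that a geometric drift inequality, together with minorization on a sufficiently large level set of $W$, implies geometric convergence in the norm $\sup|f|/W$. Its constants depend only on those of the two hypotheses (Hairer and Mattingly, 2011). Thus $D_\xi=(I-\Pi_\xi+\mathbf 1\pi_\xi)^{-1}$ is uniformly bounded in this norm. The acceptance probability is uniformly Lipschitz in $\xi$, and
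$$
\pi_\xi-\pi_{\xi'}=\pi_\xi(\Pi_\xi-\Pi_{\xi'})D_{\xi'}.
$$
It follows that $\Pi_\xi$, $\pi_\xi$ and $D_\xi$ are Lipschitz in $\xi$. Since $H$ and $G$ are bounded and uniformly Lipschitz, (b) holds with $\hat F_\xi=D_\xi F(\xi,\cdot)$.

Finally, put $\mu_i=1/(1+e^{-\eta_i})$. Both $\eta_i^2\mu_i(1-\mu_i)$ and $\eta_i(y_i-\mu_i)+\{(1-2y_i)\eta_i\}_+$ are bounded. Therefore
$$
\xi^TG\xi+2\xi^TH\le K(1+|z|^2)-2\psi(\xi).
$$
As $\psi(\xi)\ge c|\xi|$, this proves (c). The $x_i$ span $\mathbb R^q$, so $G\succeq ce^{-K|\xi|-K|z|}I$. One step increases $|z|$ by at most $|\delta|$, and (d) follows.

### 4.2 Image segmentation

Let $b_i\in\{1,\dots,M\}$ follow (1), where the values of $U$ do not lie in an affine hyperplane. Given $b_i=m$, let $y_i\sim N(\beta_m,e^{\sigma_m})$. All of $\tau$, $\beta$ and $\sigma$ are unknown. For any $\varepsilon>0$, we add the conjugate penalty
$$
-\varepsilon\{\bar U^T\tau+\log C(\tau)\}-\frac\varepsilon2\sum_m\{\sigma_m+(1+\beta_m^2)e^{-\sigma_m}\},
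$$
where $\bar U$ is the unweighted mean of $U$ over $\mathcal B$.

As in Zhu et al. (2007), we drop the cross derivatives between means and variances. We take $\Gamma_0$ block diagonal, with one block for $\tau$ and one for each remaining coordinate. The derivatives of $\log C$ are computed or simulated as in Proposition 1. We show that (8) and (9) hold almost surely for every admissible sampler under (5).

The part of $-\ell_c$ involving $\tau$ has the form (2). Since $p(b|\tau)\le1$, it is at least
$$
\varepsilon\max_{b'}\{\bar U-U(b')\}^T\tau\ge c|\tau|.
$$
The proof of Proposition 1 therefore verifies the hypotheses of Lemma 1 for this block. It also gives (a) and (b) for the whole model.

For the other blocks, let $n_m$ be the batch average of the number of sites with label $m$. For $\beta_m$, we have $G=(n_m+\varepsilon)e^{-\sigma_m}$ and $H=G(\tilde y-\beta_m)$, where $|\tilde y|\le\max_i|y_i|$. Since $\Gamma_k\ge\gamma_kG_k$, the update is a convex combination of $\beta_m$ and $\tilde y$. Thus $\beta_m$ is bounded.

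For $\sigma_m$, we then have $G=Re^{-\sigma_m}/2$ and $H=G-(n_m+\varepsilon)/2$, where the penalized residual sum of squares satisfies $\varepsilon\le R\le K$. Upward steps are smaller than one and occur only when $e^{\sigma_m}\le K/\varepsilon$. Hence $\sigma_m$ is bounded above, and the entries of $\Gamma_k$ for both $\sigma_m$ and $\beta_m$ are bounded away from zero. Downward steps are therefore bounded, and they occur only when $e^{\sigma_m}\ge\varepsilon/(n+\varepsilon)$. This proves (8), and Lemma 2 gives (9).

## 5 Discussion

For log-linear models with compact upper level sets, the guarantee of global convergence depends on how quickly the algorithm forgets past information, and not on how quickly the sampler mixes. Equal weighting of past information needs no safeguard. For polynomially larger gains, a ridge of the size of the gain is enough, and it is within a logarithmic factor of the smallest possible.

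Our results have several limits. Theorem 1 exchanges assumptions on the sample path for assumptions on the model, so it does not cover every situation allowed by the local theorem of Zhu et al. (2007). When $\ell$ has several stationary points, it does not say which one is reached. We do not cover their Poisson state space model, an unpenalized unknown $\tau$, or estimation of the normalizing factor by a second Markov chain. The divergence result concerns the recursion analyzed in their Theorem 2; their implemented matrix (16) contains an additional outer product of the averaged score. Finally, we have proved the necessity of (5) only for regular pairs.

## Appendix: Proofs

### A.1 Proof of Lemma 1

*Step 1: a martingale bound.* Let $e_j$ be martingale differences with $|e_j|\le1$, and let $w_j$ be predictable. By Hoeffding's lemma,
$$
\exp\Big\{\eta\sum_{i<j\le k}w_je_j-\frac{\eta^2}2\sum_{i<j\le k}w_j^2\Big\},\qquad k\ge i,
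$$
is a supermartingale. Take $\eta=\pm\gamma_i^{-1/8}$. The probability that it ever exceeds $e^{\epsilon|\eta|}$ is at most $\exp(-\epsilon\gamma_i^{-1/8})=O(\gamma_i^2)$. By the Borel–Cantelli lemma and monotonicity of the gains, almost surely, for every $\epsilon>0$, all large $i$ and all $k>i$,
$$
\Big|\sum_{i<j\le k}w_je_j\Big|\le\epsilon+\sum_{i<j\le k}\gamma_j^{-1/8}w_j^2. \tag{11}
$$
In particular, if $0\le w_j=o(\gamma_j^{1/8})$ almost surely, then for all large $i$ and all $k>i$,
$$
\sum_{i<j\le k}w_j\kappa_j\ge\frac{c_0}2\sum_{i<j\le k}w_j-1. \tag{12}
$$
We use these bounds for finitely many sequences only. Below, $i_0$ denotes a sufficiently large random index.

*Step 2: the basic inequality.* Define
$$
V_k=\xi_k^T(\Gamma_k+\rho_kI)\xi_k,\qquad x_k=|\xi_{k-1}|,\qquad Q_k=\xi_{k-1}^T\Gamma_{k-1}\xi_{k-1},
$$
$$
r_k=\gamma_k\big|\{(1-\gamma_k)\Gamma_{k-1}+\rho_kI\}^{-1}\big|.
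$$
Since $\Gamma_k\succeq p_k\Gamma_0$ and $p_k+\rho_k$ is nonincreasing,
$$
r_k\le Ks_k,\qquad\gamma_kx_k\le K(\gamma_ks_kV_{k-1})^{1/2}. \tag{13}
$$
Expanding $V_k$ by (4), and using $\rho_k\le\rho_{k-1}$, gives
$$
V_k\le V_{k-1}+\gamma_k\{-Q_k+\xi_{k-1}^TG_k\xi_{k-1}+2\xi_{k-1}^TH_k\}+\gamma_k^2H_k^T(\Gamma_k+\rho_kI)^{-1}H_k.
$$
Now $\Gamma_k+\rho_kI\succeq\gamma_k(G_k+r_k^{-1}I)$. Inequality (6) with $s=r_k$ therefore yields
$$
V_k-V_{k-1}\le\gamma_k\{(1+r_k)W_k-\kappa_kx_k-Q_k\}. \tag{14}
$$
Put $\phi_k=c_0x_k/2+Q_k$ and $L_k=1+\max_{j\le k}s_j$. By (5) and monotonicity of the gains, $L_k=o(\log(1/\gamma_k))$.

*Step 3: a preliminary bound.* Let $u_k=(1+V_k)^{1/2}$. We show that $u_k=O(L_k)$. By concavity, $2(u_j-u_{j-1})\le(V_j-V_{j-1})/u_{j-1}$. By (13), we may apply (12) with $w_j=\gamma_jx_j/u_{j-1}$. Thus, for $k>i\ge i_0$,
$$
2(u_k-u_i)\le1+\sum_{i<j\le k}\gamma_j\frac{KL_jW_j-\phi_j}{u_{j-1}}. \tag{15}
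$$
Since $V_{j-1}=Q_j+\rho_{j-1}x_j^2$, we have $u_{j-1}\le K(1+\phi_j)$. Hence $\phi_j/u_{j-1}\ge c$ whenever $u_{j-1}$ exceeds a large constant.

Fix a large $B$. Given $k>i_0$, let $i$ be the last index in $[i_0,k)$ with $u_i\le BL_k$, or let $i=i_0$ if there is none. By (7), the term $j=i+1$ in (15) is at most $KL_k$. The remaining terms sum to at most
$$
\frac KB(1+T_k-T_{i+1})-c(T_k-T_{i+1}),
$$
which is at most one if $B$ is large enough. This proves $u_k=O(L_k)$.

There are two consequences. First, (13) gives $\gamma_kx_k=o(\gamma_k^{1/8})$. Second, for $j\le k$ we have $\rho_ks_j^2\le\rho_js_j^2\le\gamma_js_j\le K$. Thus $\rho_kL_k^2\le K$, and $\rho_k|\xi_k|\le\rho_k^{1/2}u_k\le K$. It follows that
$$
V_{k-1}\le Q_k+Kx_k\le K\phi_k. \tag{16}
$$

*Step 4: an occupation bound.* Let $\Lambda_k$ be either $L_k$ or the constant one, and suppose that $r_k=O(\Lambda_k)$ almost surely. Put $Y_k=V_k/\Lambda_{k+1}$. Divide (14) by $\Lambda_k$, sum, and apply (7) and (12) with $w_j=\gamma_jx_j/\Lambda_j$. For $k>i\ge i_0$, we obtain
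$$
Y_k+\sum_{i<j\le k}\gamma_j\phi_j/\Lambda_j\le Y_i+K_1(1+T_k-T_i). \tag{17}
$$
By (16), $\phi_j/\Lambda_j\ge c_1Y_{j-1}$ for some $c_1>0$. Let $i$ be the last index in $[i_0,k)$ with $Y_i\le K_1/c_1$, or $i_0$ if there is none. The sum in (17) is then at least $K_1(T_k-T_{i+1})$, so $Y_k\le Y_i+2K_1$. Hence $Y_k$ is bounded.

For large $k$, let $J_k=\{i+1,\dots,k\}$, where $i$ is now the largest index with $T_k-T_i\ge1$. Then $T_k-T_i<2$, and $i\to\infty$ as $k\to\infty$. By (7) and (17), there is a constant $B$ such that
$$
\sum_{j\in J_k}\gamma_j(x_j/\Lambda_j+W_{j-1})\le B/2.
$$
Consequently, the set $J_k'=\{j\in J_k:x_j\le B\Lambda_j,\ W_{j-1}\le B\}$ satisfies $\sum_{j\in J_k'}\gamma_j\ge1/2$.

*Step 5: accumulation of information.* Let $\theta\in\{3/4,1\}$. For large $k$ and $j\in J_k$, we have $p_k/p_j\ge e^{-4}$. Therefore
$$
\Gamma_k\succeq e^{-4}\sum_{j\in J_k}\gamma_jG_j\succeq e^{-4}\gamma_k^{1-\theta}\sum_{j\in J_k}\gamma_j^\theta G_j(I+G_j)^{-1}.
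$$
Apply (11) to the centered entries of $G_j(I+G_j)^{-1}$, with $w_j=\gamma_j^\theta$. Since $\sum_{j\in J_k}\gamma_j^{2\theta-1/8}\to0$, we get
$$
\Gamma_k\succeq e^{-4}\gamma_k^{1-\theta}\Big\{\sum_{j\in J_k'}\gamma_j^\theta e^{-K_0B\Lambda_j-B}-o(1)\Big\}I. \tag{18}
$$

First take $\Lambda_k=L_k$, which (13) permits, and $\theta=3/4$. Since $L_j=o(\log(1/\gamma_j))$, we have $\gamma_j^{-1/4}e^{-K_0BL_j-B}\to\infty$. The expression in braces therefore tends to infinity, and eventually $\Gamma_k\succeq\gamma_k^{1/4}I$. In particular, $r_k\to0$.

We may now repeat Step 4 with $\Lambda_k=1$, which shows that $V_k$ is bounded. Taking $\theta=1$ in (18) gives $\Gamma_k\succeq cI$ for all large $k$. These two bounds imply (8). ∎

### A.2 Proof of Lemma 2

Condition (b) gives $\sup_kEW_k^2<\infty$ and $\Pi_\xi W\le\alpha W+K$. Hence, almost surely,
$$
\sum\gamma_k^2W_k^2<\infty,\qquad\sum(\gamma_k-\gamma_{k+1})W_k<\infty, \tag{19}
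$$
and the martingale $\sum\gamma_k(W_k-E[W_k|\mathcal F_{k-1}])$ converges. Using monotonicity of the gains, we find
$$
\sum_{i<j\le k}\gamma_jW_j\le K(1+T_k-T_i)+\alpha\gamma_{i+1}W_i+\alpha\sum_{i<j\le k}\gamma_jW_j.
$$
Since $\gamma_iW_i\to0$, this proves (7).

We now work on the event (8). The Poisson equation gives $|H_k|+|G_k|\le KW_k$, so $|\xi_k-\xi_{k-1}|\le K\gamma_kW_k\to0$. The limit set is therefore connected.

For $F=H$ or $G$, put $g_k=\Pi_{\xi_k}\hat F_{\xi_k}(Z_k)$. The error $F(\xi_{k-1},Z_k)-\pi_{\xi_{k-1}}F(\xi_{k-1},\cdot)$ equals
$$
\{\hat F_{\xi_{k-1}}(Z_k)-g_{k-1}\}+\{g_{k-1}-g_k\}+\{g_k-\Pi_{\xi_{k-1}}\hat F_{\xi_{k-1}}(Z_k)\}.
$$
Multiply by $\gamma_k$ and sum. For each integer $R$, the first series is an $L^2$-bounded martingale after insertion of the indicators of $\{|\xi_{k-1}|\le R\}$. The second converges by summation by parts and (19). The terms of the third are $O(\gamma_k^2W_k^2)$. Thus
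$$
\sum\gamma_k\{H_k-\partial\ell(\xi_{k-1})\}\quad\text{and}\quad\sum\gamma_k\{G_k-\bar G(\xi_{k-1})\}\quad\text{converge}. \tag{20}
$$
Kronecker's lemma now gives
$$
\Gamma_k=\sum_{j\le k}\gamma_j\frac{p_k}{p_j}\bar G(\xi_{j-1})+o(1). \tag{21}
$$
The weights sum to $1-p_k$, so $\Gamma_k$ is bounded. The matrices $M_k=(\Gamma_k+\rho_kI)^{-1}$ therefore satisfy
$$
cI\preceq M_k\preceq KI,\qquad|M_k-M_{k-1}|\le K(\gamma_kW_k+\rho_{k-1}-\rho_k).
$$
By (7), (20) and summation by parts,
$$
\xi_k-\xi_i=\sum_{i<j\le k}\gamma_jM_j\partial\ell(\xi_{j-1})+o(1) \tag{22}
$$
as $i\to\infty$, uniformly over $0\le T_k-T_i\le2$. The polygonal path from $\xi_i$ with these increments has bounded length and vanishing mesh, and it stays within $o(1)$ of the iterates. Integrating $\partial\ell$ along it, and using uniform continuity, gives
$$
\ell(\xi_k)-\ell(\xi_i)\ge c\sum_{i<j\le k}\gamma_j|\partial\ell(\xi_{j-1})|^2-o(1), \tag{23}
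$$
with the same uniformity.

Suppose that $\ell(\xi_k)$ does not converge. The stationary values attained on a closed ball containing the iterates form a compact set with empty interior. We can thus choose $v<v'$ strictly between the lower and upper limits, and $\eta>0$, such that $|\partial\ell(\xi_j)|\ge\eta$ whenever $\ell(\xi_j)\in[v,v']$. There are arbitrarily late pairs $i<k$ with $\ell(\xi_i)\ge v'$, $\ell(\xi_k)\le v$, and all intermediate values in $(v,v')$.

If $T_k-T_i\le2$, this contradicts (23). Otherwise choose $m\in(i,k)$ with $1\le T_m-T_i\le2$. Then (23) gives $\ell(\xi_m)\ge v'+c\eta^2/2-o(1)$, again a contradiction. Hence $\ell(\xi_k)$ converges.

The sums in (23) must now tend to zero. By (22) and the Cauchy–Schwarz inequality, $|\xi_k-\xi_i|\to0$ uniformly over $0\le T_k-T_i\le2$, and hence over windows of any fixed length. Uniform continuity then gives $\partial\ell(\xi_k)\to0$. Finally, the weights with $j\le i$ in (21) sum to at most $e^{-(T_k-T_i)}$, so $\Gamma_k-\bar G(\xi_k)\to0$. ∎

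### A.3 Proof of Corollary 1

The left side of (6) is jointly convex in $(H,G)$, and $G(I+G)^{-1}=I-(I+G)^{-1}$ is concave in the matrix order. Also, $\pi_\xi W^2\le K_0/(1-\alpha^2)$ and $\pi_\xi\kappa\ge c_0$. Averaging (c) and (d) under $\pi_\xi$ and using Jensen's inequality shows that they hold for $(\partial\ell,\bar G)$ with constant $W$. Theorem 1 therefore applies with a one-point state space.

For the rate, write
$$
\xi_k-\hat\xi=\big[I+\gamma_k\{\bar G(\hat\xi)^{-1}\partial^2\ell(\hat\xi)+o(1)\}\big](\xi_{k-1}-\hat\xi).
$$
In the norm defined by $\bar G(\hat\xi)$, the matrix in brackets eventually has norm at most $1-\delta\gamma_k$. ∎

### A.4 Proof of Proposition 1

The function $\ell$ is analytic, so (a) holds. We take $W$ to be a large constant.

*Condition (b).* Write $F(\xi,z)=N^{-1}\sum_{i\le N}f_\xi(b^{(i)})$, and let $\bar f_\xi$ be the posterior mean of $f_\xi$. For $F=H$, Fisher's identity gives $\bar f_\xi=\partial\ell(\xi)$. Irreducibility makes the fundamental matrix of $P_\xi$ well defined, and it is locally Lipschitz. Thus $\hat f_\xi-P_\xi\hat f_\xi=f_\xi-\bar f_\xi$ has a locally Lipschitz solution. The function
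$$
\hat F_\xi(z)=F(\xi,z)-\bar f_\xi+N^{-1}P_\xi\hat f_\xi(b^{(N)})
$$
satisfies $\Pi_\xi\hat F_\xi(z)=N^{-1}P_\xi\hat f_\xi(b^{(N)})$ by telescoping. This proves (b).

*Condition (c).* By convexity of the left side of (6), it suffices to consider a single $b$, which we suppress. Put $\psi(\xi)=\sum_rw_r\max_ix_{ri}^T\xi$. Then
$$
-\ell_c=\tfrac12\xi^TA\xi+\psi(\xi)+O(1).
$$
Since $\ell_c\le\ell$, condition (3) implies that $\psi>0$ on $\ker A\setminus\{0\}$. By homogeneity and compactness of the unit sphere, there is a $B>0$ such that
$$
\psi(\xi)+B(\xi^TA\xi)^{1/2}\ge c|\xi|. \tag{24}
$$

Write $H=H^\circ-A\xi$ and $G=G^\circ+A$. For each $r$, let $\omega_{ri}$ be probabilities proportional to $\exp(x_{ri}^T\xi+o_{ri})$. Then $-H^\circ$ and $G^\circ$ are the $w_r$-weighted sums of the means and covariances of $x_{ri}$ under these probabilities. With $\Delta_{ri}=\max_jx_{rj}^T\xi-x_{ri}^T\xi$, we have $\omega_{ri}\le Ke^{-\Delta_{ri}}$. Hence $|H^\circ|\le K$ and
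$$
\xi^TG^\circ\xi\le\sum_{r,i}w_r\omega_{ri}\Delta_{ri}^2\le K,\qquad
\xi^TH^\circ+\psi(\xi)=\sum_{r,i}w_r\omega_{ri}\Delta_{ri}\le K. \tag{25}
$$
The function $(h,D)\mapsto h^TD^{-1}h$ is convex and homogeneous, hence subadditive. Splitting $s^{-1}I$ equally between $G^\circ$ and $A$ gives
$$
H^T(G+s^{-1}I)^{-1}H\le2s|H^\circ|^2+\xi^TA\xi-\frac{\xi^TA\xi}{1+2s|A|}.
$$
The left side of (6) is therefore at most
$$
K(1+s)-2\psi(\xi)-\frac{\xi^TA\xi}{1+2s|A|}.
$$
The last fraction is at least $2B(\xi^TA\xi)^{1/2}-B^2(1+2s|A|)$. Thus (24) gives (c) with constant $\kappa$.

*Condition (d).* Since $\omega_{ri}\ge ce^{-K|\xi|}$,
$$
v^TGv\ge ce^{-K|\xi|}\Big[v^TAv+\sum_{r,i,j}\{(x_{ri}-x_{rj})^Tv\}^2\Big].
$$
If the bracket vanished for some $v\ne0$, we would have $v\in\ker A$ and $\psi(v)+\psi(-v)=0$, contrary to (24). Hence $G\succeq ce^{-K|\xi|}I$ for every $b$, and so for every batch. This gives (d).

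*Exact draws.* Include in the state the draws $b_1',\dots,b_{N'}'$ and the number
$$
\Delta=\sum_{i\le N'}\{U(b_i')^T\tau-\min_bU(b)^T\tau\},
$$
evaluated at the $\tau$ used to generate them. A configuration with energy gap $g$ has probability at most $e^{-g}$. Thus every moment of $\Delta$ is bounded uniformly in $\tau$, and $W=K(1+\Delta^2)$ satisfies the drift inequality in (b).

The bounds on $\xi^TG^\circ\xi$ and $\xi^TH^\circ+\psi(\xi)$ in (25) now hold with $K(1+\Delta^2)$ in place of $K$, which proves (c). The simulation error in $F$ is bounded and conditionally centered. Adding it to $\hat F_\xi$ solves the new Poisson equation without changing $\Pi_\xi\hat F_\xi$. Finally, $G$ is bounded and positive semidefinite, so $G(I+G)^{-1}\succeq cG$, and unbiasedness gives (d). ∎

### A.5 Proof of Theorem 2

In model (10) with $t=0$, for every $b$ and every $\xi\ne0$,
$$
|H+\nu\operatorname{sign}\xi|\le6\nu e^{-|\xi|},\qquad0\le G\le6\nu e^{-|\xi|}. \tag{26}
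$$
We use only bounds that hold for every $b$. They are preserved by averaging, so the argument covers all samplers and the noise-free recursion.

*Case (i).* Regularity and the failure of (5) give $s_k\ge c\log(1/\gamma_k)$ for all $k$. In particular, $\inf s_k>0$ and $s_k\to\infty$. For large $\nu$, we have $e^{-\nu s_j/16}\le\gamma_j^2$ for all $j$. Consequently,
$$
\epsilon_\nu=\sum_j\nu(1+s_j)e^{-\nu s_j/8}\to0\quad\text{as }\nu\to\infty. \tag{27}
$$

Put $\lambda_k=p_k+\rho_k$ and $\delta_k=s_k-s_{k-1}$. Since $\rho_k/p_k$ is eventually nondecreasing, eventually $\lambda_k\ge(1-\gamma_k)\lambda_{k-1}$, and hence $\delta_k\le\gamma_ks_k$. Fix $m\ge1$ such that, for $k>m$, the inequality for $\lambda_k$ holds, $\delta_k$ is monotone, and $0\le\delta_k\le s_k/100$.

Define
$$
e_k=\frac{\Gamma_k-p_k}{\lambda_k}\ge0,\qquad\theta_k=\frac{-H_k\operatorname{sign}\xi_{k-1}}{\nu(1+e_k)}.
$$
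As long as $\xi_{k-1}\neq0$, recursion (4) gives
$$
\xi_k=\xi_{k-1}-\nu s_k\theta_k\operatorname{sign}\xi_{k-1},\qquad\text{and}\qquad e_k\le e_{k-1}+s_kG_k\ \text{ for }k>m. \tag{28}
$$
Start from $\xi_0=\nu(s_1+\dots+s_m+as_m)$, where $a\in[0.45,0.55]$. By (26) and a finite induction, for $1\le k\le m$,
$$
\xi_k/\nu=\sum_{k<j\le m}s_j+as_m+o(1),\qquad e_k=o(1),\qquad\theta_k=1+o(1)
$$
as $\nu\to\infty$, uniformly in $a$ and in the sample path.

Let $z_k=(-1)^{k-m}\xi_k/\nu$. We claim that, for large $\nu$, $z_k\ge s_k/4$ for all $k\ge m$. This holds at $m$. Suppose that it holds at $m,\dots,k-1$. Then $|\xi_{j-1}|\ge\nu s_j/8$ for $m<j\le k$.

By (26)–(28), the total increase of $e_j$ on $[m,k]$ is at most $6\epsilon_\nu$. Since $e_j\ge0$, its total variation there is at most $e_m+12\epsilon_\nu$. In addition,
$$
\sum_{m<j\le k}|1+\nu^{-1}H_j\operatorname{sign}\xi_{j-1}|\le6\epsilon_\nu.
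$$
Thus, once $\nu$ exceeds a bound that does not depend on $k$,
$$
\max_{m\le j\le k}|\theta_j-1|\le0.01,\qquad\sum_{m<j\le k}|\theta_j-\theta_{j-1}|\le0.01. \tag{29}
$$

By (28), $z_j=s_j\theta_j-z_{j-1}$ for $m<j\le k$. Hence $\zeta_j=z_j-s_j\theta_j/2$ satisfies
$$
\zeta_j=-\zeta_{j-1}+\tfrac12\{\delta_j+(\theta_j-1)\delta_j+s_{j-1}(\theta_j-\theta_{j-1})\}.
$$
An alternating sum of a nonnegative monotone sequence is bounded by its largest term, so $|\sum_{m<j\le k}(-1)^j\delta_j|\le0.01s_k$. By (29), the absolute values of each of the other two terms in braces also sum to at most $0.01s_k$. For large $\nu$ we have $|\zeta_m|\le0.1s_m$. Therefore $|\zeta_k|\le0.115s_k$, and
$$
z_k\ge0.495s_k-0.115s_k>s_k/4.
$$
This completes the induction, and $|\xi_k|\ge\nu s_k/4\to\infty$.

*Case (ii).* For $\xi\ge3$, the complete-data score lies in $[-\nu,-\nu/2]$, and the complete-data information lies in $[0,\nu]$. Hence $-t\nu^2\le G\le\nu-t\nu^2/4$. Choose $\nu$ so large that
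$$
1+\gamma_1(\nu-t\nu^2/4)\le-1-\rho_1.
$$
If $\xi_0\ge3$, induction gives $-t\nu^2\le\Gamma_k\le-1-\rho_1$ and $\xi_k\ge\xi_{k-1}+\gamma_k/(2t\nu)$ for all $k\ge1$. Thus $\xi_k\to\infty$. ∎

Corollary 2 follows by combining Theorem 1, Proposition 1 and Theorem 2.

### A.6 The entries of Table 1

When $\rho_k=0$, we have $s_{k+1}/s_k=1+\chi_k$, where $\chi_k=\gamma_{k+1}/\{\gamma_k(1-\gamma_{k+1})\}-1$. If $\chi_k\ne0$, successive differences of $s_k$ have ratio $(1+\chi_k)\chi_{k+1}/\chi_k$.

In the first row with $a_2<1$, we have $\chi_k\sim b_2k^{-a_2}$ and $\chi_{k+1}/\chi_k=1+O(1/k)$. The differences eventually increase, and $s_k$ grows faster than any power of $k$. With $a_2=1$, we have $\chi_k=(b_2-1)/k$ and $s_k\asymp k^{b_2-1}$. The differences then vanish or have ratio $(k+b_2-1)/(k+1)$, so they are monotone.

In the second row, $\chi_k\sim d/(k\log k)$ and $s_k\asymp(\log k)^d$, with $s_k/(\log k)^d$ convergent. The ratio of successive differences is $1-\{1+o(1)\}/k$.

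In the third row, $\rho_k/p_k$ eventually increases, and $s_k-(\log k)^d$ decays faster than any power of $k$. The differences of $s_k$ therefore eventually decrease. All three families are regular, and (5) gives the stated criteria.
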